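# A Sharp Half-Throughput Barrier for Exact Alternating Power and Channel Allocation in Decode-and-Forward Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the number of channel updates needed by the resource allocation algorithm of Sun et al. for decode-and-forward (DF) relay networks. In the regime treated by their convergence proof, the algorithm alternates between exact power allocation and exact channel allocation, and keeps every channel share at least $\theta_{\min}$. We show that one half of the optimal throughput is a sharp worst-case threshold for this alternation, among networks whose optimal spectral efficiency is bounded away from zero. Every fixed fraction below one half is reached in $O(\log^2(1/\theta_{\min}))$ rounds. For every fixed fraction above one half, we construct networks that need $\Omega(\theta_{\min}^{-1/3})$ rounds from equal initial shares. If idle control nodes split their resources equally or keep their previous split, $O(\log(1/\theta_{\min}))$ nodes suffice, so the number of rounds is exponential in the network size. The lower bound extends to the original algorithm for all sufficiently long channel update periods. The barrier is absent without relays, and it disappears if the exact channel update is replaced by a multiplicative one.

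## I. Introduction

A decode-and-forward (DF) link consumes source power, relay power, and a share of the channel [2]. In a large network, many candidate links compete for each of these resources. Sun, Mao, Zhong, Xiao, Zhou, and Shroff [1] formulated their joint allocation as a convex program and gave a distributed algorithm for it. The algorithm updates the powers by the proximal iteration of Lin and Shroff [3], and re-optimizes the channel shares every $K$ iterations. Each share is kept above a very small floor $\theta_{\min}$, and links that finish at the floor are not selected. Convergence is stated for sufficiently large $K$, by viewing the algorithm as block coordinate ascent. No rate is given.

The power iteration is now better understood. Zhang et al. [4] enlarged its step size in a related model, and the analysis of Chen, Huang, and Zhang [5] covers it for any concave objective. Alternation between power and bandwidth has also been shown to converge in other wireless models [6], [7].

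The speed of the alternation is less clear. Beck [8] proved an $O(1/n)$ rate for two-block convex problems, but its constant depends on block Lipschitz constants, which here grow like $1/\theta_{\min}$. Straszak and Vishnoi [9] showed that the analogous reweighted least squares iteration can get stuck when it has no floor. With a positive floor, one might expect a useful link to regain its share geometrically, at a cost of only $\log(1/\theta_{\min})$ rounds.

In this paper, we determine how far this expectation holds. We count rounds of exact power allocation and exact channel allocation, so our lower bound applies however fast the power subproblem is solved. Our contributions are the following.

- If the optimal spectral efficiency is bounded away from zero, any fixed fraction below $1/2$ of the optimal throughput is reached in $O(\log^2(1/\theta_{\min}))$ rounds. Without relays, this holds for any fixed fraction below $1$.
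- The constant $1/2$ cannot be improved. For every $\varepsilon>0$, there are networks with $O(m+\varepsilon^{-3})$ nodes and $\theta_{\min}=c_\varepsilon8^{-m}$ whose throughput stays at most $1/2+\varepsilon$ times the optimum for $2^m$ rounds. This assumes equal initial shares and a natural tie-breaking condition. On larger networks, the same bound holds under every tie-breaking rule. It extends to the algorithm of [1] for all sufficiently large $K$.
- With exact power allocation, a multiplicative channel update removes the barrier. On the same networks, it reaches a fraction $1-\varepsilon$ in a number of rounds independent of $m$.

To our knowledge, neither the threshold nor a superpolynomial lower bound for this alternation was known. Our construction uses the counting gadget of Disser and Skutella [11], which simplifies Zadeh's minimum-cost flow networks [10]. The new step is to make the channel updates drive this gadget, and to use its output to return two valuable links to the floor again and again. The analysis of the multiplicative update applies the argument of [12], [13].

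Section II gives the model. Section III establishes the threshold, and Section IV treats the multiplicative update. Section V discusses limitations, and Section VI concludes.

## II. System Model and Problem Formulation

We use the model of [1], with rates in nats. Each data stream has one direct transmission (DT) link, and one DF link for each candidate relay. We write $v\in e$ if $v$ is the source or the relay of link $e$, and $P_{e,v}$ for the power that $v$ spends on $e$. With source power $P^s$ and relay power $P^r$, let

$$
z_e(P)=\begin{cases}g^{s,d}P^s,&e\text{ a DT link},\\ \min\{g^{s,r}P^s,\;g^{s,d}P^s+g^{r,d}P^r\},&e\text{ a DF link},\end{cases}\tag{1}
$$

where the $g$'s are the nonnegative channel gains of $e$. Let $w_e=1$ for DT links and $w_e=1/2$ for DF links. With channel share $\theta_e$, the rate of $e$ is

$$
r_e(z_e,\theta_e)=w_e\theta_e\ln\Big(1+\frac{z_e}{w_e\theta_e}\Big).\tag{2}
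$$

The throughput is $R(P,\theta)=\sum_e r_e(z_e(P),\theta_e)$. Each source and relay has a positive power budget:

$$
P\ge0,\qquad \sum_{e\ni v}P_{e,v}\le P_v^{\max}\quad\forall v.\tag{3}
$$

Control node $t$ manages the set $\mathcal L_t$ of all links of its streams. It owns channel resources $\beta_t$, where $|\mathcal L_t|\theta_{\min}\le\beta_t\le1$ and $0<\theta_{\min}<1$. Rates are nondecreasing in the shares, so we allocate all resources:

$$
\mathcal W=\Big\{\theta:\ \theta_e\ge\theta_{\min}\ \forall e,\quad \sum_{e\in\mathcal L_t}\theta_e=\beta_t\ \forall t\Big\}.\tag{4}
$$

The problem is to maximize $R$ subject to (3) and $\theta\in\mathcal W$. Let $(P^\star,\theta^\star)$ be a maximizer, with value $R^\star>0$. Put

$$
B=\sum_t\beta_t,\qquad \gamma=\min\{1,R^\star/B\}.
$$

Thus $\gamma$ is the optimal spectral efficiency, capped at one.

Write the budgets in (3) as $EP\le P^{\max}$. For positive diagonal matrices $V$ and $A$, let

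$$
L(P,Q,\theta;\nu)=R(P,\theta)-\tfrac12(P-Q)^TV(P-Q)-\nu^T(EP-P^{\max}).
$$

**Algorithm $\mathcal A$** of [1] repeats the following steps.

1. Compute $x=\arg\max_{P\ge0}L(P,Q,\theta;\nu)$ and set $\nu\leftarrow[\nu+A(Ex-P^{\max})]^+$.
2. Set $Q\leftarrow\arg\max_{P\ge0}L(P,Q,\theta;\nu)$.
3. After every $K$ iterations, replace $\theta$ by a maximizer of $R(Q,\cdot)$ over $\mathcal W$.

The step-size condition of [1] is $\max_iA_{ii}\le\min_iV_{ii}/(2S)$, where $S$ is the largest number of links at a source or relay.

**Algorithm $\mathcal A_\infty$** is the exact alternation used in the convergence proof of [1]. From $\theta^0\in\mathcal W$, round $n=0,1,\dots$ consists of a power step and a channel step:

$$
P^n\in\arg\max_{P\text{ satisfying (3)}}R(P,\theta^n),\qquad \theta^{n+1}\in\arg\max_{\theta\in\mathcal W}R(P^n,\theta).\tag{5}
$$

The throughput after round $n$ is $F_n=R(P^n,\theta^{n+1})$. It is nondecreasing in $n$.

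## III. Convergence Speed of Alternating Resource Allocation

### A. Convergence Analysis of Algorithm $\mathcal A_\infty$

**Theorem 1.** *Let $b=2$, or let $b$ be any number in $(1,2]$ if the network has no DF links. Put $W=\lceil2\log_b(1/\theta_{\min})\rceil$. Every run of Algorithm $\mathcal A_\infty$ satisfies, for all $n\ge1$,*

$$
\frac{F_n}{R^\star}\ge\frac1b-\frac{12W}{\sqrt{\gamma n}}\qquad\text{and}\qquad \frac{F_n}{R^\star}\ge1-\frac{64}{\gamma\,\theta_{\min}\,n}.\tag{6}
$$

The second bound is of the type proved in [8], and is included for comparison.

We first record the optimality conditions. Define

$$
h(x)=\ln(1+x)-\frac{x}{1+x}=\int_0^x\frac{\xi\,d\xi}{(1+\xi)^2},\qquad \psi(x)=x-1-\ln x\ge0.
$$

If $s=z/(w_e\theta)$, the partial derivatives of $r_e(z,\theta)$ are $1/(1+s)$ and $w_eh(s)$. For every $x\ge0$, direct substitution gives

$$
r_e(z,\theta)=\frac z{1+x}+w_e\theta\,h(x)-w_e\theta\,\psi\Big(\frac{1+s}{1+x}\Big).\tag{7}
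$$

Let $z_e^n=z_e(P^n)$. The signal-to-noise ratios (SNRs) after the two steps of round $n$ are

$$
s_e^n=\frac{z_e^n}{w_e\theta_e^n},\qquad u_e^n=\frac{z_e^n}{w_e\theta_e^{n+1}}.
$$

Let $\lambda^n\ge0$ be Lagrange multipliers of the budgets in the power step. The function $z_e$ is superadditive and positively homogeneous. Perturbing $P^n$ in the Lagrangian along any direction $P\ge0$, and also by scaling, therefore gives

$$
\frac{z_e(P)}{1+s_e^n}\le\sum_{v\in e}\lambda_v^nP_{e,v},\quad\text{with equality at }P=P^n.\tag{8}
$$

Summing and using complementary slackness, we obtain

$$
\sum_e\frac{z_e(P)}{1+s_e^n}\le\sum_e\frac{z_e^n}{1+s_e^n}\quad\text{for all }P\text{ satisfying (3)}.\tag{9}
$$

Together with (7), this implies

$$
R^\star\le\sum_e\frac{z_e^n}{1+s_e^n}+\sum_e\theta_e^\star w_eh(s_e^n).\tag{10}
$$

For the channel step, put $\omega_t^n=\max_{e\in\mathcal L_t}w_eh(u_e^n)$ and $\beta_t'=\beta_t-|\mathcal L_t|\theta_{\min}$. Every link with $\theta_e^{n+1}>\theta_{\min}$ attains this maximum. Hence

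$$
\sum_{e\in\mathcal L_t}(\theta_e-\theta_{\min})w_eh(u_e^n)\le\beta_t'\omega_t^n\quad\forall\theta\in\mathcal W,\quad\text{with equality at }\theta^{n+1}.\tag{11}
$$

The key estimate is that these quantities cannot fall much while the throughput changes little.

**Lemma 1.** *For $n\ge1$, let $\Delta_n=F_n-F_{n-1}$ and $d_n=\Delta_n+2\sqrt{B\Delta_n}$. For every interval $I$ of positive integers with last element $j$,*

$$
\sum_e\max_{k\in I}\frac{z_e^k}{1+s_e^k}+\sum_t\beta_t'\max_{k\in I}\omega_t^k+\theta_{\min}\sum_e\max_{k\in I}w_eh(u_e^k)\le F_j+2\sum_{k\in I}d_k.\tag{12}
$$

*Moreover, $R^\star-F_n\le2\Delta_n/\theta_{\min}+2\sqrt{2B\Delta_n/\theta_{\min}}$.*

The proof is in Appendix A.

*Proof of Theorem 1.* The first bound is trivial for $n<W$. Otherwise, let $I$ consist of $W$ consecutive rounds in $\{1,\dots,n\}$. Since $b^{W/2}\theta_{\min}\ge1$, each link $e$ has a round $k\in I$ with $\theta_e^{k+1}\le\sqrt b\,\theta_e^k$. Then $s_e^k\le\sqrt b\,u_e^k$, and the integral formula for $h$ gives $h(s_e^k)\le b\,h(u_e^k)$. For $e\in\mathcal L_t$, (7) and (8) now yield

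$$
r_e(z_e(P^\star),\theta_e^\star)\le\sum_{v\in e}P_{e,v}^\star\max_{k\in I}\lambda_v^k+b(\theta_e^\star-\theta_{\min})\max_{k\in I}\omega_t^k+b\,\theta_{\min}\max_{k\in I}w_eh(u_e^k).
$$

Complementary slackness and (8) give $\lambda_v^kP_v^{\max}\le\sum_{e\ni v}z_e^k/(1+s_e^k)$. Each link draws on at most $b$ budgets. As in the vertex cover bound for maximal matchings, it follows that

$$
\sum_vP_v^{\max}\max_{k\in I}\lambda_v^k\le b\sum_e\max_{k\in I}\frac{z_e^k}{1+s_e^k}.
$$

Summing over links and applying (12), we get $R^\star\le b\,(F_n+2\sum_{k\in I}d_k)$.

By the Cauchy–Schwarz inequality, $\sum_{k=1}^nd_k\le R^\star+2\sqrt{nBR^\star}\le3R^\star\sqrt{n/\gamma}$. There are at least $n/(2W)$ disjoint choices of $I$, so one has $\sum_{k\in I}d_k\le6WR^\star/\sqrt{\gamma n}$. This proves the first bound.

For the second, let $\epsilon_n=1-F_n/R^\star$, which we may assume positive, and let $\kappa=\gamma\theta_{\min}/32$. One of the two terms in the last bound of Lemma 1 is at least $\epsilon_nR^\star/2$. In either case, $\epsilon_{n-1}-\epsilon_n\ge\kappa\epsilon_n^2$. Thus $1/\epsilon_n-1/\epsilon_{n-1}\ge\kappa/(1+\kappa\epsilon_n)\ge\kappa/2$, and summation gives $\epsilon_n\le2/(\kappa n)$. ∎

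### B. Lower Bound for Algorithm $\mathcal A_\infty$

**Definition 1.** A run is *regular* if it starts from the equal shares $\theta_e^0=\beta_t/|\mathcal L_t|$ and obeys the following condition. If a control node manages just one DF link and one DT link of zero gain, it always gives the DF link at least half of its resources.

The condition is automatic when the DF link has $z_e>0$. When $z_e=0$, the control node is idle and every split is optimal. Splitting equally and keeping the previous split both satisfy the condition.

**Theorem 2.** *For each $\varepsilon\in(0,1/2]$ there is $c_\varepsilon>0$ such that the following holds for all integers $m\ge3$. There are DF relay networks with $B\le1$, $R^\star\ge\varepsilon/128$, and $\theta_{\min}=c_\varepsilon8^{-m}$ on which Algorithm $\mathcal A_\infty$ satisfies*

$$
F_n\le\Big(\frac12+\varepsilon\Big)R^\star\qquad\text{for all }n\le2^m,\tag{13}
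$$

*in each of the following two senses.*

*(a) One network has $O(m+\varepsilon^{-3})$ nodes and at most six links at each source or relay, and (13) holds for every regular run.*

*(b) Another network has at most $1/\theta_{\min}$ links, and (13) holds for every run from equal shares, however ties are broken.*

Hence $1/2$ is the supremum of the fractions that are guaranteed within $\mathrm{polylog}(1/\theta_{\min})$ rounds for every fixed positive lower bound on $\gamma$.

The network consists of a *bottleneck* and a *clock*. In the bottleneck, one link holds both a source and a relay. Two competing links each need only one of these nodes, and together they would carry almost twice the rate. The clock alternately creates a small power surplus at the source and at the relay. Each reversal sends one competitor back to the floor.

**Conventions.** Set

$$
\eta=\frac\varepsilon6,\quad\rho=\frac\eta{32},\quad\sigma=\eta\rho,\quad N=2^m,\quad\delta=\frac{\sigma}{10^9N^3},\quad\theta_{\min}=(\eta\sigma)^7\delta.
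$$

Every stream has its own destination and $g^{s,d}=0$. Every DF link has $g^{s,r}=g^{r,d}=g_e>0$, called its *gain*. Its *power* is $p_e=\min\{P^s,P^r\}$, so $z_e=g_ep_e$. By strict concavity, each power step determines all $p_e$ uniquely. The marginal rate $\mu_e=\partial r_e/\partial p_e$ satisfies

$$
\mu_e=\Big(\frac1{g_e}+\frac{2p_e}{\theta_e}\Big)^{-1},\qquad0\le g_e-\mu_e\le\frac{2g_e^2p_e}{\theta_e}.\tag{14}
$$

Unless stated otherwise, each DF link has its own stream. It is *isolated with resources $\beta$* if that stream has its own control node with $\beta_t=\beta$. In a regular run, its share is always at least $\beta/2$.

**The bottleneck.** A source $\mathsf S$ has budget $\rho+\delta/2$, and a relay $\mathsf R$ has budget $\rho+\sigma$. There are four DF links.

| Link | Source | Relay | Gain |
|---|---|---|---|
| $e_0$ | $\mathsf S$ | $\mathsf R$ | $1$ |
| $e_1$ | $\mathsf S$ | private, budget $1$ | $1-2\eta$ |
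| $e_2$ | private, budget $1$ | $\mathsf R$ | $1-2\eta$ |
| $e_3$ | private, budget $\sigma$ | $\mathsf R$ | $2$ |

Link $e_0$ is isolated with resources $1/4$. The streams of $e_1,e_2,e_3$ share a control node with resources $1/4$. We give this node further streams, with private sources of budget $1$ and no relays, until it manages $D=\lceil1/(\eta\sigma)\rceil$ links.

**The flow network.** The following is the gadget of [11] with adjusted costs. The graph $\mathcal G_0$ is one arc $a_0=(v_0^+,v_0^-)$ of cost zero and unlimited capacity. To obtain $\mathcal G_i$, add vertices $v_i^+,v_i^-$ and four *level-$i$* arcs of capacity $2^{i-1}$:

- straight arcs $(v_i^+,v_{i-1}^+)$ and $(v_{i-1}^-,v_i^-)$, of cost $0$;
- cross arcs $(v_i^+,v_{i-1}^-)$ and $(v_{i-1}^+,v_i^-)$, of cost $3(2^i-1)$.

Write $q_a$ and $k_a$ for the capacity and cost of arc $a$. The next lemma is essentially from [11]. Appendix B proves the form we need.

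**Lemma 2.** *For $0\le y\le2^i$, the graph $\mathcal G_i$ has a flow of value $y$ from $v_i^+$ to $v_i^-$. Every minimum-cost flow of this value sends $\operatorname{dist}(y,2\mathbb Z)$ through $a_0$.*

**The clock.** We encode $\mathcal G_m$ by adapting the standard reduction of flows to transportation problems [14]. Put $\Lambda=60N$, $Y=10N$, and $G=4\Lambda Y$. Each vertex $v$ becomes a relay. Let $\ell_v=\Lambda$, except that $\ell_{v_0^+}=0$ and $\ell_{v_m^-}=2\Lambda$. We list the links, together with the powers that *encode* a flow $f$ of value $y$.

- Each level-$i$ arc $a=(v,v')$, $i\ge1$, has its own source, with budget $\delta q_a$, and two links. The forward link uses relay $v'$ and has gain $\Lambda+\ell_{v'}-k_a$. The backward link uses relay $v$ and has gain $\Lambda+\ell_v$. Both are isolated with resources $(3/4)^{m-i}/256$. Their encoding powers are $\delta f_a$ and $\delta(q_a-f_a)$.
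- The arc $a_0$ has one link, with source $\mathsf S$, relay $v_0^-$, and gain $\Lambda$. It is isolated with resources $(3/4)^m/256$. Its encoding power is $\delta f_{a_0}$.
- A *return arc* $a_*=(v_m^-,v_m^+)$ has its own source, with budget $2\delta Y$, and a single stream. This stream has two DF links $e_\pm$ of gain $G$, through the relays $v_m^\pm$. It has its own control node, with resources $\beta_*=4G\delta Y$. The encoding powers are $\delta(Y\pm y)$.

Relay $v_0^+$ has budget $1$, which never binds. The budget of every other clock relay is its load in the encoding of the zero flow. By flow conservation, the encoding of any flow meets these other budgets with equality.

The isolated clock links have total resources at most $1/8$, and $\beta_*=96000N^3\delta<1/8$. Thus $B\le3/4$. The size and degree claims in (a) follow by inspection.

**Lemma 3.** *In every regular run and every round $n\le N$, the clock draws power $\delta\phi_n$ from $\mathsf S$, where $\phi_n\in[0,1]$. Any seven consecutive rounds in $\{0,\dots,N\}$ include one with $\phi_n\le1/3$ and one with $\phi_n\ge2/3$.*

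**Lemma 4.** *In every regular run and every round $n\le N$, the links $e_0,\dots,e_3$ have total rate at most $\rho+3\sigma$.*

The proofs are in Appendices C and D.

*Proof of Theorem 2.* Since $r_e\le g_ep_e$, the total rate of the clock in rounds $n\le N$ is at most

$$
3\Lambda\cdot4N\delta+\Lambda\delta+2G\delta Y\le\sigma.
$$

Lemma 4 then gives $F_n\le\rho(1+4\eta)$.

On the other hand, we may give each of $e_1,e_2$ power $\rho$ and a share of at least $1/16$, and switch off all other links. By (14), their marginal rates are at least $1-3\eta$ on $[0,\rho]$. Therefore $R^\star\ge2\rho(1-3\eta)\ge\varepsilon/128$, and

$$
\frac{F_n}{R^\star}\le\frac{1+4\eta}{2(1-3\eta)}\le\frac12+6\eta.
$$

This proves (a).

For (b), replace each isolated link with resources $\beta$ by $k=\lceil\beta/(2\theta_{\min})\rceil$ copies with the same source, relay, and gain. Make each copy isolated with resources $2\theta_{\min}$, so that its share is forced to be $\theta_{\min}$. By strict concavity, the copies receive equal powers. They therefore act as one link with the fixed share $k\theta_{\min}\ge\beta/2$. This inequality is the only property of isolated links used in Lemmas 3 and 4, so (13) follows as before. The total resources grow by at most $2\theta_{\min}(8m+2)<1/4$. Hence $B\le1$, and there are at most $1/\theta_{\min}$ links. ∎

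### C. Finite Channel Update Periods

**Corollary 1.** *Fix a network from Theorem 2, matrices $V,A$ satisfying the step-size condition of [1], and initial values $Q$ and $\nu\ge0$. There is $K_0$ such that, for all $K\ge K_0$, every regular run of Algorithm $\mathcal A$ has $R(Q,\theta)\le(1/2+2\varepsilon)R^\star$ immediately after each of its first $2^m$ channel updates.*

The proof is in Appendix E. On the networks of Theorem 2(b), every run from equal shares is regular.

## IV. Multiplicative Channel Resource Adjustment

In the construction, one round without power erases all the share that a link has gained. To prevent this, keep the exact power step and replace the channel step by

$$
\theta_e^{n+1}=\max\big\{\theta_{\min},\ \chi_t\,\theta_e^n\exp\big(w_eh(s_e^n)\big)\big\},\qquad e\in\mathcal L_t,\tag{15}
$$

where $\chi_t>0$ makes the shares sum to $\beta_t$. A control node needs only the SNRs of its own links and a search over one scalar. Again let $F_n=R(P^n,\theta^{n+1})$.

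**Theorem 3.** *With exact power steps and the update (15), every network satisfies*

$$
R^\star-F_n\le\frac{B\ln(1/\theta_{\min})}{n+1}.
$$

*From equal initial shares, $1/\theta_{\min}$ can be replaced by $\max_t|\mathcal L_t|$.*

*Proof.* We follow [12], [13]. Let $\mathrm{KL}(\theta\|\theta')=\sum_e\theta_e\ln(\theta_e/\theta_e')$ and $H_e=w_eh(s_e^n)$. The update (15) maximizes

$$
\Phi(\theta)=H^T(\theta-\theta^n)-\mathrm{KL}(\theta\|\theta^n)
$$

over $\mathcal W$. Its optimality condition gives $\Phi(\theta^{n+1})\ge\Phi(\theta^\star)+\mathrm{KL}(\theta^\star\|\theta^{n+1})$.

We have $\partial^2r_e/\partial\theta_e^2=-w_es^2/((1+s)^2\theta_e)\ge-1/\theta_e$. So $R(P^n,\theta)+\sum_e\theta_e\ln\theta_e$ is convex in $\theta$, and

$$
F_n\ge R(P^n,\theta^n)+\Phi(\theta^{n+1}).
$$

Since $\Phi(\theta^{n+1})\ge0$, the sequence $F_n$ is nondecreasing. Inequality (10) uses only the power step, and reads $R^\star\le R(P^n,\theta^n)+H^T(\theta^\star-\theta^n)$. Combining these inequalities,

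$$
R^\star-F_n\le\mathrm{KL}(\theta^\star\|\theta^n)-\mathrm{KL}(\theta^\star\|\theta^{n+1}).
$$

Summation gives $(n+1)(R^\star-F_n)\le\mathrm{KL}(\theta^\star\|\theta^0)\le B\ln\max_e(\theta_e^\star/\theta_e^0)$, which proves both claims. ∎

On the networks of Theorem 2, $\max_t|\mathcal L_t|=O(\varepsilon^{-3})$. From equal shares, (15) therefore reaches $(1-\varepsilon)R^\star$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds, for every $m$.

## V. Discussions

The threshold $1/2$ is sharp, but the exponent above it is not determined. We have shown that $\Omega(\theta_{\min}^{-1/3})$ rounds can be necessary and that $O(\theta_{\min}^{-1})$ rounds suffice for any fixed fraction below one.

Theorem 2 is a worst-case statement. Its networks have zero direct gains, a wide range of relay gains, and a tiny floor. Their spectral efficiency is independent of $m$, but decreases with $\varepsilon$. A larger fraction may be guaranteed when the spectral efficiency is high.

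Finally, Corollary 1 concerns long update periods. It makes no claim about short ones, such as the value $K=2$ simulated in [1].

## VI. Conclusion

We have studied exact alternation between power and channel allocation in DF relay networks with spectral efficiency bounded away from zero. Any fixed fraction below half of the optimal throughput is reached in a number of rounds polylogarithmic in $1/\theta_{\min}$. Any fixed fraction above one half can require polynomially many rounds, and for regular runs this number can be exponential in the network size. A multiplicative channel update avoids the slowdown.

## Appendix

### A. Proof of Lemma 1

Fix $n\ge1$, and put

$$
x_e=\frac{1+u_e^{n-1}}{1+s_e^n},\qquad \hat x_e=\frac{1+s_e^n}{1+u_e^n}.
$$

Apply (7) with $x=s_e^n$ together with (9), and then with $x=u_e^n$ together with (11). This gives

$$
F_{n-1}\le R(P^n,\theta^n)-\sum_ew_e\theta_e^n\psi(x_e),\qquad R(P^n,\theta^n)\le F_n-\sum_ew_e\theta_e^n\psi(\hat x_e).
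$$

Hence

$$
\sum_ew_e\theta_e^n\big(\psi(x_e)+\psi(\hat x_e)\big)\le\Delta_n.\tag{16}
$$

For $x\ge1$ we have $\psi(x)\ge\frac12\ln^2x$. For $x\le1$ we have $|\ln x|=\psi(x)+1-x$ and $\psi(x)\ge\frac12(1-x)^2$. In both cases,

$$
|\ln x|\le\psi(x)+\sqrt{2\psi(x)}.\tag{17}
$$

By the Cauchy–Schwarz inequality,

$$
\sum_ew_e\theta_e^n\big(|\ln x_e|+|\ln\hat x_e|\big)\le d_n.\tag{18}
$$

Both $h(x)$ and $x/(1+x)$ are $1$-Lipschitz functions of $\ln(1+x)$. Using also $1-x\le|\ln x|$, we obtain

$$
\frac{z_e^{n-1}}{1+u_e^{n-1}}-\frac{z_e^n}{1+s_e^n}=w_e\theta_e^n\Big(\frac{u_e^{n-1}}{1+u_e^{n-1}}-\frac{s_e^n}{1+s_e^n}\Big)\le w_e\theta_e^n|\ln x_e|,
$$

$$
\frac{z_e^n}{1+s_e^n}-\frac{z_e^n}{1+u_e^n}=w_e\theta_e^n\frac{s_e^n}{1+s_e^n}(1-\hat x_e)\le w_e\theta_e^n|\ln\hat x_e|.\tag{19}
$$

The maximum of a finite sequence is at most its last term plus the sum of its decreases. So the first sum in (12) is at most $\sum_ez_e^j/(1+u_e^j)+\sum_{k\in I}d_k$.

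Next, use (11) at $\theta=\theta^n$, for rounds $n-1$ and $n$:

$$
\beta_t'(\omega_t^{n-1}-\omega_t^n)\le\sum_{e\in\mathcal L_t}(\theta_e^n-\theta_{\min})w_e\,|h(u_e^{n-1})-h(u_e^n)|.
$$

The decreases in round $n$ of all the terms $\beta_t'\omega_t$ and $\theta_{\min}w_eh(u_e)$ therefore total at most $\sum_ew_e\theta_e^n|h(u_e^{n-1})-h(u_e^n)|$. By (18), this is at most $d_n$. So the other two sums in (12) total at most $\sum_e\theta_e^{j+1}w_eh(u_e^j)+\sum_{k\in I}d_k$. Adding the two bounds and using (7) proves (12).

Finally, (10), (19), and (11) give

$$
R^\star-F_n\le\sum_ew_e(\theta_e^n+\theta_e^\star)|\ln\hat x_e|.
$$

These weights sum to at most $2B$, and $\theta_e^n+\theta_e^\star\le2\theta_e^n/\theta_{\min}$. The last claim follows from (16), (17), and the Cauchy–Schwarz inequality. ∎

### B. Proof of Lemma 2

Let $c_i=3(2^i-1)$. We also prove, by induction, that the minimum cost $J_i(y)$ is continuous and piecewise linear on $[0,2^i]$, with slopes in $[0,2c_i]$. The case $i=0$ is immediate.

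A flow of value $y$ in $\mathcal G_i$ induces a flow of some value $x\ge0$ in $\mathcal G_{i-1}$. By conservation, the level-$i$ cross arcs carry $y-x$ in total, and the straight arcs carry $y+x$. Hence $x\le\bar x=\min\{y,2^i-y\}$. The value $\bar x$ is attained by dividing each total equally between its two arcs.

The cost is at least $c_i(y-x)+J_{i-1}(x)$, which is strictly decreasing in $x$ because $c_i>2c_{i-1}$. So every minimum-cost flow induces a minimum-cost flow of value $\bar x$ in $\mathcal G_{i-1}$. Moreover, $\operatorname{dist}(\bar x,2\mathbb Z)=\operatorname{dist}(y,2\mathbb Z)$. The slopes of $J_i(y)=c_i(y-\bar x)+J_{i-1}(\bar x)$ lie in $[0,2c_{i-1}]\cup[2c_i-2c_{i-1},2c_i]$. This completes the induction. ∎

### C. Proof of Lemma 3

Put $y_{-1}=0$. We prove by induction that, for $n\le N$, the clock powers encode a minimum-cost flow of a value $y_n$ with

$$
\tfrac13\le y_n-y_{n-1}\le\tfrac23.\tag{20}
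$$

This suffices. By Lemma 2, $\phi_n=\operatorname{dist}(y_n,2\mathbb Z)$. Seven consecutive values $y_n$ span an interval of length at least $2$. This interval contains an even and an odd integer, each within $1/3$ of one of the seven values.

Fix $n\le N$ and write $y'=y_{n-1}$, so that $0\le y'\le2N/3\le N-1$.

**Step 1: the shares of $e_\pm$.** For some $\tau\in[1,3/2]$,

$$
\theta_\pm^n=2G\delta(Y\pm y')/\tau.\tag{21}
$$

For $n=0$ both shares are $\beta_*/3$, so $\tau=3/2$. For $n\ge1$, the channel step gives $\theta_{\min}$ to the DT link and equalizes the SNRs of $e_\pm$, whose shares exceed the floor. Then $\tau=\beta_*/(\beta_*-\theta_{\min})$.

**Step 2: a convex circulation problem.** Adding the return arc with $f_{a_*}=y$ turns flows into circulations. Let $U(x)$ be the largest total rate of $e_0,\dots,e_3$, under the shares $\theta^n$, when power $x$ of $\mathsf S$ is available to them. The function $U$ is concave and nondecreasing. It is $1$-Lipschitz, since $e_0$ and $e_1$ have gains at most $1$.

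For each arc $a$, evaluate its links at their encoding powers and define the convex function

$$
C_a(f_a)=-\frac1\delta\sum_{e\text{ of }a}\big(r_e-\ell_{\operatorname{relay}(e)}\,p_e\big).
$$

For $a_0$, add the term $-U(\rho+\delta/2-\delta f_{a_0})/\delta$. Let $f$ be a feasible circulation minimizing $\sum_aC_a(f_a)$, and let $y\in[0,N]$ be its value. Conservation at $v_0^+$ gives $f_{a_0}\le1$. Give each residual arc the one-sided derivative of $C_a$ in its direction as its cost. By optimality, no residual cycle has negative cost.

**Step 3: $f$ has minimum cost for the costs $k_a$.** Regard $a_0$ as level $0$. An isolated link at level $i$ has gain at most $3\Lambda$, power at most $2^i\delta$, and share at least $(3/4)^{m-i}/512$. By (14),

$$
g_e-\mu_e\le9216\,\Lambda^2N\delta\,(2/3)^{m-i}.
$$

There are at most eight such links per level. So these bounds sum to at most $24\cdot9216\cdot3600\,N^3\delta<1$.

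For an arc of level $i\ge1$, $C_a'-k_a$ equals $g_e-\mu_e$ for its forward link minus $g_e-\mu_e$ for its backward link. For $a_0$, it equals $g_e-\mu_e$ plus a slope of $U$. Thus the deviations $|C_a'-k_a|$ sum to at most $2$ over $\mathcal G_m$.

All $k_a$ are multiples of $3$. A simple residual cycle of $\mathcal G_m$ that is negative for the costs $k_a$ would therefore also be negative for the actual costs. So there is none, and $f$ is a minimum-cost flow of value $y$ [14].

Also, $\sum_ak_a=6(2N-2-m)$. Hence every simple residual path in $\mathcal G_m$ has actual cost at most $12N=\Lambda/5$ in absolute value.

**Step 4: the value $y$.** At flow value $y'+\xi$, (21) shows that $e_\pm$ have SNRs $s_\pm=\tau\big(1\pm\xi/(Y\pm y')\big)$. Therefore

$$
C_{a_*}'(y'+\xi)+\Lambda=\frac G{1+s_-}-\frac G{1+s_+}=8\Lambda\xi\cdot\frac{\tau}{(1+s_+)(1+s_-)}\cdot\frac{Y^2}{Y^2-y'^2}.
$$

Let $0<\xi\le1$. We have $\tau/(1+\tau)^2\in[0.24,0.25]$, and the last factor lies in $[1,1.02]$. Since $Y-y'\ge72$, the ratio $(1+s_+)(1+s_-)/(1+\tau)^2$ lies in $[0.99,1.01]$. The right side is thus between $1.9\Lambda\xi$ and $2.1\Lambda\xi$. In particular,

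$$
C_{a_*}'(y'+\tfrac13)<-\Lambda/5,\qquad C_{a_*}'(y'+\tfrac23)>\Lambda/5.
$$

If $y<N$, then $\mathcal G_m$ has a residual path from $v_m^+$ to $v_m^-$. Closing it with the return arc gives $C_{a_*}'(y)\ge-\Lambda/5$. If $y>0$, a reversed flow path similarly gives $C_{a_*}'(y)\le\Lambda/5$. Since $C_{a_*}'$ is increasing, we conclude that $y'+1/3<y<y'+2/3$ and $|C_{a_*}'(y)|\le\Lambda/5$.

**Step 5: the encoding of $f$ solves the power step.** Every simple residual path now has cost at most $24N$ in absolute value. Take shortest-path distances from an auxiliary root joined to all vertices at cost zero, and shift them to vanish at $v_0^+$. This gives potentials with $|\pi_v|\le24N$ such that, for each arc $a=(v,v')$,

$$
f_a\ \text{ minimizes }\ C_a(x)-(\pi_{v'}-\pi_v)x.\tag{22}
$$

Relax the budgets of the clock relays with the multipliers $\lambda_v=\ell_v-\pi_v$. These are nonnegative, and $\lambda_{v_0^+}=0$. The Lagrangian separates over arcs, with the bottleneck attached to $a_0$.

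For $a\ne a_0$, each link's marginal rate exceeds the multiplier of its relay at all powers within the source's budget. For isolated links, the difference is at least $\Lambda-3N-1-24N>0$. For $e_\pm$, the SNR is below $4$ by (21), so the marginal rate exceeds $G/5>3\Lambda$.

Each of these sources therefore spends its whole budget in the Lagrangian problem. The subproblem of every arc then reduces to (22). So the encoding of $f$, with the best bottleneck powers, maximizes the Lagrangian. It is feasible and satisfies complementary slackness, so it solves the power step. Uniqueness of the link powers gives $y_n=y$, which proves (20). ∎

### D. Proof of Lemma 4

Write $p_i,\theta_i,\mu_i,z_i$ for the quantities of $e_i$. Links $e_1$ and $e_2$ can use any spare power, so the budgets of $\mathsf S$ and $\mathsf R$ are tight. In round $n\le N$, this gives

$$
p_0+p_2+p_3=\rho+\sigma,\qquad p_2+p_3-p_1=\sigma+\delta(\phi_n-\tfrac12).\tag{23}
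$$

Since $p_0\le2\rho$ and $\theta_0\ge1/8$, (14) gives $\mu_0\ge1-\eta$. If $p_1,p_2>0$, we can decrease both and increase $p_0$ by the same amount. Optimality then requires $\mu_1+\mu_2\ge1-\eta$. Each of $\mu_1,\mu_2$ is at most $1-2\eta$. Hence

$$
p_1^n,p_2^n>0\quad\Longrightarrow\quad\mu_i\ge\eta\ \text{ and }\ p_i^n\le\frac{\theta_i^n}{2\eta}\qquad(i=1,2).\tag{24}
$$

We prove by induction that

$$
p_3^n\ge\max\{p_1^n,\ p_2^n,\ \sigma/4\}\qquad(n\le N).\tag{25}
$$

The lemma follows, because the total rate is at most $p_0+p_1+p_2+2p_3=\rho+\sigma+p_1+p_3\le\rho+3\sigma$.

**Round 0.** The three shares $\theta_1,\theta_2,\theta_3$ equal $1/(4D)$. Suppose $p_1>0$. Then $\mu_2\ge\eta$, either because $p_2=0$ or by (24). If $p_3>0$, power can be moved from $e_3$ to $e_2$, so $\mu_3\ge\mu_2\ge\eta$. By (14), $p_2,p_3\le1/(8D\eta)\le\sigma/8$. This contradicts (23).

Hence $p_1=0$ and $p_2+p_3\in[\sigma/2,3\sigma/2]$. If $p_3<\min\{p_2,\sigma\}$, then $\mu_3>\mu_2$, and moving power from $e_2$ to $e_3$ increases the throughput. So $p_3\ge p_2$ or $p_3=\sigma$. In both cases (25) holds.

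**Effect of (25) on the next round.** Suppose (25) holds in round $k<N$. The channel step sets $\theta_i^{k+1}=\max\{\theta_{\min},\chi z_i^k\}$ for $i=1,2,3$ and a common $\chi$. The links of zero gain receive $\theta_{\min}$. We have

$$
\chi z_3^k\le\tfrac14,\qquad\chi(z_1^k+z_2^k+z_3^k)\ge\tfrac14-D\theta_{\min}\ge\tfrac18,\qquad z_3^k\ge\max\{z_1^k+z_2^k,\ \sigma/2\}.
$$

It follows that

$$
\theta_3^{k+1}\ge\frac1{16},\qquad\theta_i^{k+1}\le\max\Big\{\theta_{\min},\frac{p_i^k}{2\sigma}\Big\}\quad(i=1,2).\tag{26}
$$

In round $k+1$, we then have $\mu_3\ge(1/2+32\sigma)^{-1}>1\ge\max\{\mu_0,\mu_2\}$. So $p_3^{k+1}=\sigma$, and (23) becomes

$$
p_2^{k+1}-p_1^{k+1}=\delta(\phi_{k+1}-\tfrac12).\tag{27}
$$

**Induction step.** Let $1\le n\le N$, and assume (25) in all earlier rounds. Let $k\le n$ be the last round in which $p_i^k=0$ for some $i\in\{1,2\}$, and fix that $i$. Such a round exists because $p_1^0=0$.

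The channel step of round $k$ gives $\theta_i^{k+1}=\theta_{\min}$. Applying (24) and (26) alternately, we obtain

$$
p_i^{k+j}\le\frac{\theta_{\min}}{2\eta\,(4\eta\sigma)^{j-1}}<\frac\delta6\qquad\text{for }1\le j\le\min\{7,n-k\}.
$$

If $n-k\ge7$, Lemma 3 and (27) give a round among $k+1,\dots,k+7$ with $p_i\ge\delta/6$. This is a contradiction. Hence $n-k\le6$ and $p_i^n<\delta/6$. By (27), both $p_1^n$ and $p_2^n$ are at most $\delta$. Since $p_3^n=\sigma$, (25) holds in round $n$. ∎

### E. Proof of Corollary 1

Let $T_\theta$ be the map on $\xi=(Q,\nu)$ defined by Steps 1 and 2 of Algorithm $\mathcal A$. It is jointly continuous in $(\theta,\xi)$, since both maximizations are strongly concave. Let $\mathcal S(\theta)$ be the set of optimal primal-dual pairs of the power problem. This set is nonempty and compact, because all budgets are positive.

In the variables $(V^{1/2}Q,A^{-1/2}\nu)$, the map $T_\theta$ is the iteration of [5] with unit step sizes, no smooth term, and linear operator $M=A^{1/2}EV^{-1/2}$. We use the following result [5, Lemma 3.3, Theorem 3.1, Remark 3.2]. If $\|M\|<1$, the iterates converge to an optimal primal-dual pair, and their Euclidean distance to each such pair is nonincreasing. The step-size condition gives $\|M\|^2\le1/2$. Below, distances are measured in these variables.

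We claim that if $\theta_j\to\theta$, $K_j\to\infty$, and $\xi_j$ is bounded, then

$$
\operatorname{dist}\big(T_{\theta_j}^{K_j}\xi_j,\ \mathcal S(\theta)\big)\to0.\tag{28}
$$

Let $\mathcal K_r$ be the closed $r$-neighborhood of $\mathcal S(\theta)$. Choose $r>0$ so that $\mathcal K_r$ contains all $\xi_j$, and let $0<\zeta\le r/2$. By Dini's theorem, $T_\theta^k\mathcal K_r\subseteq\mathcal K_\zeta$ for some $k\ge1$. For large $j$, the maps $T_{\theta_j}^i$ and $T_\theta^i$ differ by at most $\zeta$ on $\mathcal K_r$ for all $i\le k$. So each block of $k$ iterations of $T_{\theta_j}$ ends in $\mathcal K_{2\zeta}\subseteq\mathcal K_r$, and a final shorter block ends in $\mathcal K_{3\zeta}$. This proves (28).

Suppose the corollary fails along a sequence $K_j\to\infty$. Pass to a subsequence along which it fails at the same channel update. By (28) and induction, we may also assume that the states at the first $2^m$ channel updates converge. The limiting powers solve the power steps, by (28). The limiting shares solve the channel steps, by continuity of $R$, and they inherit the condition in Definition 1. The limit is therefore the beginning of a regular run of Algorithm $\mathcal A_\infty$ with $F_n\ge(1/2+2\varepsilon)R^\star$ for some $n<2^m$. This contradicts Theorem 2. ∎
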